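# A Short Proof of the Equivalence Criterion for Gaussian Processes with Holomorphic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes (GPs) are often fitted so that their kernel parameters can be interpreted, and this is justified only for identifiable parameters. For stationary kernels holomorphic near zero, Qaqish and Li (2025) settled identifiability through a spectral criterion for the equivalence of two GP laws. Their proof reconstructs the process on the whole space and then applies the Feldman–Hájek theorem. We prove the same criterion, at full strength, without either step. An elementary estimate for quadratic forms shows that the difference of the two spectral measures, placed on the diagonal, has a square-integrable density with respect to a product measure. On the diagonal a product measure charges only atoms, and necessity follows. Sufficiency is a second-moment calculation. The proof uses only textbook analysis and probability, and assumes no theorem on the equivalence of infinite-dimensional Gaussian measures.

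## 1 Introduction

GPs are standard models in spatial statistics, time series analysis and machine learning (Stein, 1999; Rasmussen and Williams, 2006). Their kernel parameters are commonly read as amplitudes, length scales or periods. However, when two parameter values give equivalent laws, no estimator based on one path can be consistent at both.

The answer depends on the kernel. For example, the variance of a squared exponential kernel is identifiable on a bounded interval, while the variance of a cosine kernel is not. Qaqish and Li (2025, Theorem 3.4) explained this for all stationary kernels holomorphic near zero: two laws are equivalent exactly when their continuous spectra coincide and their spectral atoms have sufficiently close masses.

Their proof, the only one of the full statement that we know, has two substantial stages. The first recovers the process on $\mathbb R^p$ from its values on a box. The second invokes the Feldman–Hájek theorem and determines when a multiplication operator is Hilbert–Schmidt. Since the conclusion concerns only two finite measures, it is natural to ask whether either stage is needed.

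This paper shows that neither is. We continue analytically a single deterministic identity for the kernels, and one application of Fubini's theorem then treats the continuous spectrum and the atoms together. All auxiliary results are proved, including those that could have been cited.

Section 2 fixes notation and credits earlier work. Section 3 states the results and compares the two proofs. Section 4 gives examples, and Section 5 discusses scope. The complete proof is in Appendix A.

## 2 Background

This section collects the definitions we need and the classical results behind the argument.

### 2.1 Gaussian process

Let $\Omega\subset\mathbb R^p$ have nonempty interior. The setting of Qaqish and Li (2025) is $\Omega=[0,T]^p$ with $T>0$. A *kernel* always means a real, continuous, stationary covariance function on $\mathbb R^p$.

**Definition 1** (GP law). *The law associated with a kernel $K$ is the probability measure on $\mathbb R^\Omega$, with the product $\sigma$-algebra, under which the coordinate process $Z$ is centered Gaussian and $E[Z(s)Z(t)]=K(s-t)$.*

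For kernels $K_1,K_2$, we write $P_j$, $E_j$ and $\operatorname{Var}_j$ for the corresponding laws, expectations and variances.

### 2.2 Kernels

For a finite complex Borel measure $\mu$ on a Euclidean space, let $\widehat\mu(x)=\int e^{i\omega^\top x}\mu(d\omega)$.

**Definition 2** (Spectral measure). *The spectral measure of $K$ is the finite, positive, symmetric measure $F$ with $K=\widehat F$, given by Bochner's theorem.*

A finite measure has at most countably many atoms. Let $F^d$ be the restriction of $F$ to its atoms, and let $F^c=F-F^d$. Both are positive and symmetric, so $K^d=\widehat{F^d}$ and $K^c=\widehat{F^c}$ are kernels.

**Definition 3** (Holomorphic kernel). *A kernel is holomorphic near $0$ if it agrees, at the real points of some ball around $0$ in $\mathbb C^p$, with a function holomorphic on that ball.*

### 2.3 Identifiability

**Definition 4** (Equivalence). *We write $P_2\ll P_1$ if every $P_1$-null set is $P_2$-null, and $P_1\equiv P_2$ if this holds in both directions. A function of the kernel parameters is identifiable if it takes equal values at parameters with equivalent laws.*

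The general theory of equivalence is due to Feldman (1958) and Hájek (1958). For stationary processes observed on the whole line, Feldman (1960) already recorded the criterion in terms of the nonatomic spectrum and the atomic masses. On bounded domains, much of the literature treats spectral densities with power-law tails (Zhang, 2004; Pillai, 2026; Castruccio, 2026), which excludes holomorphic kernels.

Our ingredients have classical sources.

- Lemma 3.1 is a form of the necessary half of a known criterion. See Ibragimov and Rozanov (1978, Chapter III) for the spectral version and Kallianpur and Oodaira (1963) for the reproducing kernel version.
- Its proof separates Gaussian laws by quadratic statistics, an idea going back to Hájek (1958). It also reproves the degree-two case of the principle that Gaussian polynomials of bounded degree which converge in probability converge in $L^2$ (Schreiber, 1969).
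- Lemma A.1 is standard in the theory of analytic characteristic functions (Lukacs and Szász, 1952), which Qaqish and Li also use.
- The mass of a product measure on the diagonal is computed as in the usual proof of Wiener's lemma on atoms.
- The sufficiency argument reproves a special case of the theorem of Kakutani (1948) by the standard second-moment method.

Our contribution is to combine these ideas into a short proof that does not rest on the general theory.

## 3 Theory

Let $K_1,K_2$ have spectral measures $F_1,F_2$, and put

$$
a_\omega=F_1(\{\omega\}),\qquad b_\omega=F_2(\{\omega\}),\qquad \Lambda=\{\omega:a_\omega>0\},\qquad r_\omega=b_\omega/a_\omega\quad(\omega\in\Lambda).
$$

We first state the one consequence of absolute continuity that we use. It needs no smoothness.

**Lemma 3.1** (Kernel difference). *If $P_2\ll P_1$, there is a complex-valued $g\in L^2(F_1\otimes F_1)$ such that, for all $s,t\in\Omega$,*

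$$
K_2(s-t)-K_1(s-t)=\iint e^{i(\omega^\top s-\eta^\top t)}g(\omega,\eta)\,F_1(d\omega)F_1(d\eta). \tag{1}
$$

The main theorem follows. As in the original, only $K_1$ is assumed holomorphic, the dimension is arbitrary, and the spectral measures may have singular continuous parts.

**Theorem 3.2** (Qaqish and Li, 2025, Theorem 3.4). *Suppose $K_1$ is holomorphic near $0$. Then $P_1\equiv P_2$ if and only if both of the following hold:*

1. *$K_1^c=K_2^c$ on $\mathbb R^p$.*
2. *For some $c,C>0$ we have $ca_\omega\le b_\omega\le Ca_\omega$ at every $\omega\in\mathbb R^p$, and $\sum_{\omega\in\Lambda}(1-r_\omega)^2<\infty$.*

To see where the conditions come from, regard both sides of (1) as Fourier transforms on $\mathbb R^{2p}$. The left side comes from $F_2-F_1$ placed on the diagonal $\omega=\eta$. The right side comes from $g\cdot(F_1\otimes F_1)$. Holomorphy forces these two measures to be equal, and restricting to the diagonal gives

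$$
F_2-F_1=\sum_{\omega\in\Lambda}g(\omega,\omega)\,a_\omega^2\,\delta_\omega. \tag{2}
$$

Condition 1 holds because the right side is discrete. The series in Condition 2 converges because $g\in L^2$. Table 1 shows what this replaces.

Table 1: Steps in the two proofs

| Task | Qaqish and Li (2025) | This paper |
|---|---|---|
| Use of equivalence | Feldman–Hájek operator criterion, cited | One bound on quadratic forms, proved |
| Exponential moments | Cited | Proved |
| Passage beyond $\Omega$ | Spectral isometry, iterated mean-square Taylor expansions, completed $\sigma$-algebras | Identity theorem applied to (1) |
| Spectral conditions | Density of exponentials, a multiplication operator, subdivision of nonatomic sets, a Hilbert–Schmidt norm | Fubini's theorem on the diagonal |
| Sufficiency | Feldman–Hájek operator criterion, cited | A random series and Cauchy–Schwarz |

## 4 Examples

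We illustrate (2) with the two kernels from the introduction. Both conclusions are due to Qaqish and Li (2025).

**Squared exponential.** The kernel $\sigma^2\exp(-\|x\|^2/2\ell^2)$ has a spectral density, so $\Lambda$ is empty. Equation (2) reads $F_1=F_2$, and $(\sigma^2,\ell)$ is identifiable.

**Cosine.** For $\sigma^2\cos(v^\top x)$ with $\sigma^2>0$ and $v\ne0$, we have $\Lambda=\{v,-v\}$. Equation (2) allows the masses of these atoms to change, but not their locations. By Theorem 3.2, the set $\{v,-v\}$ is identifiable and $\sigma^2$ is not.

## 5 Discussion

We have derived the equivalence criterion from one identity between finite measures. Three remarks describe the scope of the argument.

First, holomorphy serves only to pass from (1) to (2), for each ordering of the two kernels. When $\Omega=\mathbb R^p$, Fourier uniqueness does this directly, so the same proof gives the whole-space criterion for all continuous stationary kernels. Second, the conditions do not involve $\Omega$. The fact that equivalence on a box implies equivalence on $\mathbb R^p$, an intermediate step in the original proof, is now a corollary. Third, the proof constructs no estimators and gives no rates. For these questions in the squared exponential case, see Qaqish, Banerjee and Li (2026).

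## Appendix

## A Proofs

We prove Lemma 3.1, then a standard fact about Fourier transforms, and finally Theorem 3.2.

### A.1 Proof of Lemma 3.1

*Proof.* Let $e_{s,t}(\omega,\eta)=e^{i(\omega^\top s-\eta^\top t)}$. In $L^2(F_1\otimes F_1)$ we have $\langle e_{s,t},e_{u,v}\rangle=K_1(s-u)K_1(t-v)$. For finitely many $c_k\in\mathbb C$ and $s_k,t_k\in\Omega$, put

$$
Q=\sum_k c_kZ(s_k)Z(t_k),\qquad q=\sum_k c_ke_{s_k,t_k},\qquad \tilde q=\sum_k c_ke_{t_k,s_k}.
$$

Then $\|\tilde q\|=\|q\|$, and the Gaussian fourth-moment formula gives

$$
E_1|Q-E_1Q|^2=\langle q,q\rangle+\langle q,\tilde q\rangle\le2\|q\|^2. \tag{3}
$$

We claim that there is $M<\infty$ such that every such $Q$ satisfies

$$
|E_2Q-E_1Q|^2\le M\,E_1|Q-E_1Q|^2. \tag{4}
$$

By separating real and imaginary parts, it suffices to consider real $Q$. If no $M$ works, rescaling gives real variables $R_n=Q_n-E_1Q_n$ with

$$
E_2R_n=1,\qquad E_1R_n^2\le2^{-n}.
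$$

Since $E_1\sum_nR_n^2<\infty$, we have $R_n\to0$ almost surely under $P_1$, and hence under $P_2$.

Diagonalizing the quadratic form shows that, under $P_2$, $R_n$ has the law of a finite sum $1+\sum_k\lambda_{nk}(\xi_k^2-1)$, with real $\lambda_{nk}$ and independent standard normal $\xi_k$. As $|Ee^{i\lambda\xi_k^2}|=(1+4\lambda^2)^{-1/4}$,

$$
|E_2e^{iR_n}|^{-4}=\prod_k(1+4\lambda_{nk}^2)\ge1+4\sum_k\lambda_{nk}^2=1+2\operatorname{Var}_2R_n.
$$

The left side tends to $1$ by dominated convergence. Thus $R_n\to1$ in $L^2(P_2)$, contradicting $R_n\to0$ almost surely. This proves (4).

By (3) and (4), $|E_2Q-E_1Q|\le\sqrt{2M}\,\|q\|$. So $q\mapsto E_2Q-E_1Q$ is a well-defined bounded linear functional on the span of the $e_{s,t}$, $s,t\in\Omega$. By the Riesz representation theorem on the closure of this span, it has the form $q\mapsto\int qg\,d(F_1\otimes F_1)$ with $g\in L^2(F_1\otimes F_1)$. Taking $q=e_{s,t}$ gives (1). $\square$

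### A.2 Exponential moments

Say that a finite complex measure $\mu$ on $\mathbb R^m$ *has an exponential moment* if $\int e^{\varepsilon\|\omega\|}\,|\mu|(d\omega)<\infty$ for some $\varepsilon>0$.

**Lemma A.1.**

*(a) If $\mu$ has an exponential moment, then $\widehat\mu$ extends holomorphically to a neighborhood of $\mathbb R^m$ in $\mathbb C^m$. If also $\widehat\mu$ vanishes on a nonempty open subset of $\mathbb R^m$, then $\mu=0$.*

*(b) If a kernel $K$ is holomorphic near $0$, then its spectral measure $F$ has an exponential moment.*

*Proof.* (a) For $\|\operatorname{Im}z\|<\varepsilon$, the integrand $e^{i\omega^\top z}$ is dominated by $e^{\varepsilon\|\omega\|}$, so its integral is holomorphic there. The second assertion follows from the identity theorem for real-analytic functions and the uniqueness of Fourier transforms.

(b) Let $k_j$ be the restriction of the holomorphic extension of $K$ to the $j$th coordinate axis. Choose $\rho,A>0$ so that each $k_j$ is holomorphic near the disc $|z|\le\rho$ and bounded by $A$ on it. The integral $\int(\sin(h\omega_j)/h)^{2n}F(d\omega)$ is $(-1)^n$ times a central difference quotient of $k_j$ of order $2n$ at $0$. Letting $h\to0$, Fatou's lemma and Cauchy's estimate give

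$$
\int\omega_j^{2n}F(d\omega)\le|k_j^{(2n)}(0)|\le A\,(2n)!\,\rho^{-2n}.
$$

Hence $\int\cosh(\rho\omega_j/2)F(d\omega)\le A\sum_{n\ge0}4^{-n}<\infty$. Finally, $e^{\varepsilon\|\omega\|}\le2\sum_j\cosh(\rho\omega_j/2)$ for $\varepsilon=\rho/(2\sqrt p)$. $\square$

### A.3 Proof of Theorem 3.2

*Proof of necessity.* Suppose $P_1\equiv P_2$, and take $g$ from Lemma 3.1. Let $\nu=g\cdot(F_1\otimes F_1)$, and let $\Delta$ be the image of $F_2-F_1$ under $\omega\mapsto(\omega,\omega)$. Equation (1) says that

$$
\widehat\Delta(s,-t)=\widehat\nu(s,-t),\qquad s,t\in\Omega. \tag{5}
$$

By Lemma A.1(b), $F_1$ has an exponential moment, say with exponent $\varepsilon$. So does $\nu$, with exponent $\varepsilon/2$, since Cauchy–Schwarz gives

$$
\int e^{\varepsilon(\|\omega\|+\|\eta\|)/2}\,d|\nu|\le\|g\|\int e^{\varepsilon\|\omega\|}F_1(d\omega)<\infty.
$$

Fix an interior point $t_0$ of $\Omega$. For small $x$, (1) gives $K_2(x)=K_1(x)+\widehat\nu(t_0+x,-t_0)$. By Lemma A.1(a), $K_2$ is therefore holomorphic near $0$. By Lemma A.1(b), $F_2$ has an exponential moment, and hence so does $\Delta$. Now (5) and Lemma A.1(a), applied to $\Delta-\nu$, yield $\Delta=\nu$.

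By Fubini's theorem, for every Borel set $B\subset\mathbb R^p$,

$$
(F_1\otimes F_1)\{(\omega,\omega):\omega\in B\}=\int_BF_1(\{\omega\})\,F_1(d\omega)=\sum_{\omega\in B\cap\Lambda}a_\omega^2.
$$

Restricting $\Delta=\nu$ to the diagonal therefore gives (2).

By (2), $F_2-F_1$ is carried by the countable set $\Lambda$. Thus $F_1^c=F_2^c$, which is Condition 1, and $b_\omega=0$ whenever $a_\omega=0$. For $\omega\in\Lambda$, (2) gives $r_\omega-1=g(\omega,\omega)a_\omega$, so

$$
\sum_{\omega\in\Lambda}(1-r_\omega)^2=\sum_{\omega\in\Lambda}|g(\omega,\omega)|^2a_\omega^2\le\|g\|^2<\infty.
$$

Since $K_2$ is also holomorphic near $0$, we may exchange the kernels and conclude that $a_\omega=0$ whenever $b_\omega=0$. So every $r_\omega$ is positive, and all but finitely many lie in $[1/2,3/2]$. This supplies $c$ and $C$ in Condition 2. $\square$

*Proof of sufficiency.* Assume Conditions 1 and 2. Then $F_1$ and $F_2$ have the same set of atoms $\Lambda$. The conditions are symmetric in the two kernels, because $|1-1/r_\omega|\le|1-r_\omega|/c$. We will not use holomorphy, so it suffices to prove $P_2\ll P_1$.

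On $\mathbb R^\Omega\times(\mathbb R^2)^\Lambda$, let $\mu_j$ be the joint law of the following independent objects: a centered GP $Y$ with kernel $K_1^c=K_2^c$, and variables $U_\omega,V_\omega\sim N(0,F_j(\{\omega\}))$ for $\omega\in\Lambda$. Fix an enumeration of $\Lambda$ and define

$$
X(s)=Y(s)+\sum_{\omega\in\Lambda}\bigl(U_\omega\cos(\omega^\top s)+V_\omega\sin(\omega^\top s)\bigr),\qquad s\in\Omega,
$$

where a divergent series is given the value $0$. Then $X$ is a measurable map into $\mathbb R^\Omega$ that does not depend on $j$.

For each $s$, the summands are independent and centered with summable variances, so the series converges almost surely and in $L^2$ under both measures. Under $\mu_j$, the process $X$ is therefore centered Gaussian with covariance

$$
K_j^c(s-t)+\sum_{\omega\in\Lambda}F_j(\{\omega\})\cos\bigl(\omega^\top(s-t)\bigr)=K_j(s-t).
$$

So $X$ maps $\mu_j$ to $P_j$, and it remains to show $\mu_2\ll\mu_1$.

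Replacing finitely many $b_\omega$ by $a_\omega$ does not change the null sets of $\mu_2$. We may thus assume $|1-r_\omega|\le1/2$ for all $\omega\in\Lambda$. The likelihood ratio of the pair $(U_\omega,V_\omega)$ is $L_\omega=r_\omega^{-1}e^{(1-1/r_\omega)W_\omega}$, where $W_\omega=(U_\omega^2+V_\omega^2)/(2a_\omega)$ is standard exponential under $\mu_1$. Hence

$$
\int L_\omega^2\,d\mu_1=\frac1{r_\omega(2-r_\omega)}=\frac1{1-(1-r_\omega)^2}.
$$

These numbers are at least $1$, and their product $D$ over $\Lambda$ is finite by Condition 2. If an event $S$ depends only on $Y$ and finitely many pairs, independence and Cauchy–Schwarz give

$$
\mu_2(S)^2\le D\,\mu_1(S).
$$

Such events form an algebra generating the product $\sigma$-algebra, and the inequality is preserved under monotone limits. By the monotone class theorem, it holds for every measurable $S$. Thus $\mu_2\ll\mu_1$. $\square$
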